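# Linear-size linearization methods for Ordered Weighted Average with $n^{1-\varepsilon}$ leading weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider exact linearizations of the Ordered Weighted Average (OWA) of $n$ components, for non-increasing weights that are arbitrary on the first $K$ ranks and constant afterwards. Vo, Baiou, Nguyen and Weng proved that the two standard formulations have the same linear relaxation. These formulations use $\Theta(nK)$ inequalities, and comparator networks reduce this to $O(n\log K)$. We prove that $O(n)$ inequalities give the same relaxation whenever $K\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For $2\le K\le n^{1/11}$, the optimal worst-case number is $(2+o(1))n$. We also show that, for $K\le n/2$, the linear worst-case bound does not extend to $K=n^{1-o(1)}$.**

***Index Terms*—Fair Optimization, Ordered Weighted Averaging, Extended Formulation, Nonnegative Rank**

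## I. Introduction

In fair combinatorial optimization, a solution induces costs $v_1,\dots,v_n$, and large costs should count more than small ones. The OWA function achieves this by sorting the costs and applying non-increasing weights. As an example, a network operator may give a graded priority to the $K$ worst served users and treat all the others alike. Then only the first $K$ weights differ from the last one. We study how many inequalities are needed to linearize such an objective exactly.

The two standard mixed-integer formulations are O-MIP, due to Ogryczak and Śliwiński [10], and C-MIP, due to Chassein and Goerigk [2]. Vo et al. [14, Theorem 1] proved that their linear relaxations are equivalent. For the above weights, both have $\Theta(nK)$ inequalities once redundant parts are removed.

Smaller formulations with the same relaxation come from comparator networks. Goemans [4] described the permutahedron with $O(n\log n)$ inequalities, and Kaibel and Pashkovich [6] extended this to arbitrary weights. For strictly decreasing weights, the setting of [14], this order is optimal by the face-counting argument of [4]. Further progress on exact formulations therefore requires ties. With $K$ leading weights, sorting blocks of length $K$ and merging them gives $O(n\log K)$, the best earlier bound that we know of. Comparator networks cannot go further: by a theorem of Alekseyev, selecting the $K$ largest of $n$ inputs takes at least $(n-K)\lceil\log_2(K+1)\rceil$ comparators [7, Section 5.3.4].

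Write $K=n^{1-\varepsilon}\le n/2$. Our contributions are the following.

1) We give a formulation, L-MIP, with the same linear relaxation as O-MIP and C-MIP and with $O(n\log(2/\varepsilon)+K\log K)$ inequalities. For fixed $\varepsilon$ this is $O(n)$, which is optimal. Its constraints do not depend on the weights.
2) For $2\le K\le n^{1/11}$, we determine the worst-case size as $(2+o(1))n$. Thus $K$ arbitrary weights cost asymptotically no more than the sum of the two largest components.
3) For small $\varepsilon$, we show that some weights require $\Omega(n\log\log(1/\varepsilon))$ inequalities. Hence the range in which the first bound is linear cannot be enlarged.

Section II defines the formulations. Section III proves the three results, and Section IV concludes.

## II. Models

We write $[n]=\{1,\dots,n\}$. The vector $\mathbf 1_S$ is the indicator of a set $S$, and $\mathbb 1[\cdot]$ is the indicator of a condition. Logarithms are in base 2, and all implied constants are absolute.

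### A. OWA-combinatorial optimization

Let $\theta_1(\boldsymbol v)\ge\dots\ge\theta_n(\boldsymbol v)$ be the sorted components of $\boldsymbol v\in\mathbb R^n$, and let $\overline\theta_k=\theta_1+\dots+\theta_k$. The problem is to minimize
$$\mathrm{OWA}_{\boldsymbol w}(\boldsymbol v)=\sum_{k\in[n]}w_k\theta_k(\boldsymbol v)$$
subject to
$$\boldsymbol v=\boldsymbol{Cx},\qquad \boldsymbol{Ax}\le\boldsymbol b,\qquad \boldsymbol x\text{ binary}.\tag{1}$$

For $1\le K\le n/2$, let $\mathcal W(n,K)$ be the set of weights with $w_1\ge\dots\ge w_{K+1}=\dots=w_n$. Setting $w'_k=w_k-w_{k+1}\ge0$, we have
$$\mathrm{OWA}_{\boldsymbol w}(\boldsymbol v)=w_n\sum_i v_i+\sum_{k\in[K]}w'_k\,\overline\theta_k(\boldsymbol v).\tag{2}$$

A *linearization* consists of a polyhedron $Q$ and a linear function $\ell$ such that
$$\mathrm{OWA}_{\boldsymbol w}(\boldsymbol v)=\min\{\ell(\boldsymbol v,\boldsymbol z):(\boldsymbol v,\boldsymbol z)\in Q\}\qquad\forall\boldsymbol v\in\mathbb R^n.$$
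As usual for extended formulations, its *size* is the number of inequalities of $Q$, and equations are not counted. We denote by $\mathrm{lin}(n,K)$ the least $N$ such that every $\boldsymbol w\in\mathcal W(n,K)$ has a linearization of size at most $N$.

### B. Formulations O-MIP [10] and C-MIP [2]

O-MIP replaces each $\overline\theta_k(\boldsymbol v)$ by $kr_k+\sum_i d_{ki}$, subject to $r_k+d_{ki}\ge v_i$ and $d_{ki}\ge0$. Applied to (2), it has size $2nK$.

C-MIP minimizes $\sum_k\alpha_k+\sum_i\beta_i$ subject to $\alpha_k+\beta_i\ge w_kv_i$. After merging the ranks $k>K$, it has size $n(K+1)$.

### C. Formulation L-MIP

We view a matrix as a function of two arguments. Its nonnegative rank $\mathrm{rk}_+$ is the least number of terms in a representation $\sum_r f_r(A)g_r(S)$ with $f_r,g_r\ge0$. We will use three standard facts.

- $\mathrm{rk}_+$ is subadditive.
- It is submultiplicative under entrywise products. In particular, it does not increase under multiplication by the indicator of a condition on one argument.
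- A nonnegative matrix with $r$ distinct rows, or $r$ distinct columns, has $\mathrm{rk}_+\le r$.

For $A,S\subseteq[n]$, define
$$M(A,S)=\min(|A|,|S|)-|A\cap S|.$$
This equals $|A\setminus S|$ if $|A|\le|S|$, and $|S\setminus A|$ otherwise. Let $M_{n,K}$ be its restriction to $|A|,|S|\le K$.

If $|A|\le K<|S|$, then $M(A,S)=\sum_i\mathbb 1[i\in A]\,\mathbb 1[i\notin S]$. Hence, with $N=\mathrm{rk}_+(M_{n,K})+n$, there are vectors $\boldsymbol f(A),\boldsymbol g(S)\in\mathbb R^N_+$ such that $\boldsymbol g([n])=\boldsymbol 0$ and
$$M(A,S)=\langle\boldsymbol f(A),\boldsymbol g(S)\rangle\qquad(|A|\le K,\ S\subseteq[n]).$$
Let $\mathcal L$ be the linear span of the vectors $\big(\mathbf 1_S,(\min(k,|S|))_{k\in[K]},\boldsymbol g(S)\big)$ for $S\subseteq[n]$. We define
$$\text{(L-MIP)}\qquad\min\ w_n\sum_iv_i+\sum_{k\in[K]}w'_kt_k\quad\text{s.t. }(\boldsymbol v,\boldsymbol t,\boldsymbol g)\in\mathcal L,\ \ \boldsymbol g\ge\boldsymbol 0,\ \ (1).$$
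The next lemma is a form of Yannakakis' factorization argument [15].

*Lemma 1:* For every $\boldsymbol w\in\mathcal W(n,K)$, L-MIP without (1) is a linearization of size $\mathrm{rk}_+(M_{n,K})+n$.

*Proof:* For $|A|=k\le K$, the identity $t_k-\sum_{i\in A}v_i=\langle\boldsymbol f(A),\boldsymbol g\rangle$ holds on the generators of $\mathcal L$, hence on $\mathcal L$. Thus $\boldsymbol g\ge\boldsymbol 0$ implies $t_k\ge\overline\theta_k(\boldsymbol v)$.

Conversely, any $\boldsymbol v$ is a multiple of $\mathbf 1_{[n]}$ plus a nonnegative combination of the indicators of its upper level sets. The same combination of generators has $\boldsymbol g\ge\boldsymbol 0$ and $t_k=\overline\theta_k(\boldsymbol v)$ for all $k$. The claim follows from (2). ∎

Consequently, the relaxations of L-MIP, O-MIP and C-MIP take the same value at every fractional $\boldsymbol x$. Moreover, $\boldsymbol g=\boldsymbol 0$ forces $v_i=t_1$ and $t_k=kt_1$. Thus $\dim\mathcal L\le N+1$, and the number of variables is also $O(N)$.

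## III. Theoretical Analysis

We first bound the size of L-MIP. We then determine the leading constant for small $K$, and finally show where linear size ends.

### A. Size of L-MIP

*Theorem 1:* Let $1\le K\le n/2$ and $K=n^{1-\varepsilon}$. For all $\boldsymbol w\in\mathcal W(n,K)$, L-MIP has the same linear relaxation as O-MIP and C-MIP, and its size is
$$O\big(n\log(2/\varepsilon)+K\log K\big).$$

By Lemma 1, it suffices to bound $\mathrm{rk}_+(M_{n,K})$. This takes four lemmas. The first absorbs small signed errors into positive slack. Related ideas are used for low-dimensional polytopes by Kwan, Sauermann and Zhao [8], following Shitov.

*Lemma 2:* Let $\boldsymbol f,\boldsymbol g\in\mathbb R^r$ depend on the first and the second argument, respectively. If always $\|\boldsymbol f\|_1\le\alpha$ and $\|\boldsymbol g\|_\infty\le\beta$, then $\mathrm{rk}_+(\omega\pm\langle\boldsymbol f,\boldsymbol g\rangle)\le2r+1$ for every constant $\omega\ge\alpha\beta$.

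*Proof:* We have
$$\omega+\langle\boldsymbol f,\boldsymbol g\rangle=\sum_jf_j^+(\beta+g_j)+\sum_jf_j^-(\beta-g_j)+(\omega-\beta\|\boldsymbol f\|_1).$$
For the other sign, replace $\boldsymbol f$ by $-\boldsymbol f$. ∎

**A hashing identity.** Let $\mathbb F$ be a field of order $p\ge Dk^2$. Let $\Pi$ be a set of $P$ polynomials over $\mathbb F$ of degree at most $D$, and put $\delta=2D/p$.

The first argument of our matrices is a set $X$ of at most $k$ cells of the grid $\Pi\times\Pi$, with a state $\xi_{\rho\gamma}$ for each $(\rho,\gamma)\in X$. The second argument is such a set $Y$, with states $\zeta_{\rho\gamma}$. We write $\operatorname{row}X$ and $\operatorname{col}X$ for the two projections of $X$. We are also given a nonnegative matrix $\kappa(\xi,\zeta)=\langle\hat\xi,\hat\zeta\rangle$, where the real vectors $\hat\xi,\hat\zeta$ are determined by the states.

We use standard polynomial hashing. Two distinct polynomials agree at no more than $D$ points. So for at least $p/2$ elements $s\in\mathbb F$, the map $\rho\mapsto\rho(s)$ is injective on $\operatorname{row}X$. Let $(\alpha_s)$ be the uniform distribution on these elements, and set
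$$a(\rho,\rho')=\sum_{s,z\in\mathbb F}\alpha_s\,\mathbb 1[\rho(s)=z]\,\mathbb 1[\rho'(s)=z].\tag{3}$$
Then $a=I+a^\circ$, where $I$ is the identity, $0\le a^\circ\le\delta$, and $a^\circ$ vanishes on $\operatorname{row}X\times\operatorname{row}X$. Define $b=I+b^\circ$ in the same way from $\operatorname{col}Y$. Note that $a$ depends only on the first argument and $b$ only on the second.

For matrices $c,c'$ indexed by $\Pi\times\Pi$, let
$$H(c,c')=\sum_{(\rho,\gamma)\in X}\ \sum_{(\rho',\gamma')\in Y}c(\rho,\rho')\,c'(\gamma,\gamma')\,\kappa(\xi_{\rho\gamma},\zeta_{\rho'\gamma'}).$$
Thus $H(I,I)$ is the sum of $\kappa$ over the cells of $X\cap Y$. With $Z=H(a^\circ,b^\circ)$, bilinearity gives
$$H(I,I)=H(I,b)-H(a,b^\circ)+Z=H(a,I)-H(a^\circ,b)+Z.\tag{4}$$
The two expressions are exchanged by swapping the arguments and transposing the grid. We use the first when $|X|\le|Y|$ and the second otherwise. The expensive term $Z$ is common to both, so it is paid for only once.

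Grouping terms, we obtain $Z=\sum_{\rho,\gamma}\langle f_{\rho\gamma},g_{\rho\gamma}\rangle$, where
$$f_{\rho\gamma}=\sum_{\rho':(\rho',\gamma)\in X}a^\circ(\rho',\rho)\,\hat\xi_{\rho'\gamma},\qquad g_{\rho\gamma}=\sum_{\gamma':(\rho,\gamma')\in Y}b^\circ(\gamma,\gamma')\,\hat\zeta_{\rho\gamma'}.\tag{5}$$
Here $f_{\rho\gamma}=0$ unless $\gamma\in\operatorname{col}X$ and $\rho\notin\operatorname{row}X$. Likewise, $g_{\rho\gamma}=0$ unless $\rho\in\operatorname{row}Y$ and $\gamma\notin\operatorname{col}Y$. From (3) we also get
$$H(a,b^\circ)=\sum_\gamma\sum_{s,z}\Big\langle\alpha_s\!\!\sum_{\substack{\rho:(\rho,\gamma)\in X\\ \rho(s)=z}}\!\!\hat\xi_{\rho\gamma},\ \sum_{\substack{(\rho',\gamma')\in Y\\ \rho'(s)=z}}\!\!b^\circ(\gamma,\gamma')\,\hat\zeta_{\rho'\gamma'}\Big\rangle,\tag{6}$$
where only $\gamma\in\operatorname{col}X\setminus\operatorname{col}Y$ contribute.

*Lemma 3:* Let $k$ be a power of two, $D=2$, $p=32k^4$ and $P=p^3$. Suppose that $\hat\xi,\hat\zeta\in[-1,1]^{4k}$ and $\mathrm{rk}_+(\kappa)\le4k^2$. Then $M(X,Y)+H(I,I)$ has nonnegative rank $O(kP^2)$.

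*Proof:* Put $\omega=4k^3\delta=1/(2k)$, $\mu=|\operatorname{col}X\setminus\operatorname{col}Y|$ and $\mu'=|\operatorname{row}Y\setminus\operatorname{row}X|$. By (4),
$$\begin{aligned}|X\setminus Y|+H(I,I)={}&(Z+\omega\mu\mu')+H(I,b)+\big(\omega\mu-H(a,b^\circ)\big)\\&+\big(|X\setminus Y|-\mu\big)+\mu(1-\omega-\omega\mu').\end{aligned}$$
We bound the nonnegative ranks of the five terms.

- The first is the sum of $\omega+\langle f_{\rho\gamma},g_{\rho\gamma}\rangle$ over $\gamma\in\operatorname{col}X\setminus\operatorname{col}Y$ and $\rho\in\operatorname{row}Y\setminus\operatorname{row}X$. We have $\|f_{\rho\gamma}\|_1\le4k^2$ and $\|g_{\rho\gamma}\|_\infty\le k\delta$. Lemma 2 gives $O(kP^2)$.
- For the second, fix $\rho$, expand $b$ as in (3), and use the nonnegative factorization of $\kappa$. This gives at most $4k^2p^2P$ in total.
- For the third, the term $\gamma$ of (6) is an inner product in dimension $4kp^2$. Its first vector has 1-norm at most $4k^2$, and its second has maximum norm at most $k\delta$. Lemma 2 gives $O(kp^2P)$.
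- The fourth counts the cells of $X\setminus Y$ whose column is in $\operatorname{col}Y$, and all but one cell of $X$ in each column of $\operatorname{col}X\setminus\operatorname{col}Y$. This gives at most $P^2+P$.
- For the fifth, $1-\omega-\omega\mu'=(1-\omega-\omega|\operatorname{row}Y|)+\omega|\operatorname{row}X\cap\operatorname{row}Y|$, and $\omega(k+1)\le1$. This gives at most $P(P+1)$.

Since $k^2p^2\le P$, the last four terms together have nonnegative rank $O(P^2)$. By symmetry, $|Y\setminus X|+H(I,I)$ is the *same* first term plus a matrix of nonnegative rank $O(P^2)$. We multiply the two remainders by $\mathbb 1[|X|\le|Y|]$ and $\mathbb 1[|X|>|Y|]$, respectively. Each indicator has nonnegative rank at most $k+1$, which proves the lemma. ∎

**Moves.** A *move* is a map $\varphi$ from sets of positions to sets of positions with $|\varphi(A)|=|A|$. Its *gain* is the matrix
$$|\varphi(A)\cap\varphi(S)|-|A\cap S|.$$
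When the gain is nonnegative, its nonnegative rank is the *cost* of the move. Gains telescope under composition, so costs are subadditive. Adding positions that a move leaves untouched does not change its cost. The sorting move $A\mapsto\{1,\dots,|A|\}$ has gain $M$.

A comparator moves an element from position $j$ to position $i$ if $i$ is vacant. Its gain is 1 when the two sets meet $\{i,j\}$ in different singletons, and 0 otherwise. So it costs at most 2. Since sorting networks with $O(m\log m)$ comparators exist [1], sorting $m$ positions costs $O(m\log m)$. This is the known factorization behind Goemans' formulation [3], [13].

*Lemma 4:* Let $k\ge2$ be a power of two and $m=2^{30}k^{25}$. There is a move of cost $O(m)$, defined on all subsets $A$ of $m$ positions, which transfers some elements to $m/k$ new positions and leaves the others in place. If $|A|\le k$, it transfers all elements.

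*Proof:* With $P$ as in Lemma 3, we have $m=kP^2$. Split the positions into $P^2$ cells of length $k$, indexed by $\Pi\times\Pi$. Create one new position per cell, and call the new positions the *store*. The move has three steps.

1) Transfer the first element of each nonempty cell to the store position of that cell.
2) Sort the store.
3) Scan the original positions cell by cell. As long as the store has fewer than $k$ elements, transfer each element met to the first vacant store position.

Only the cost needs a proof. Step 1 consists of $m$ comparators. Let $X$ and $Y$ be the sets of cells that initially meet $A$ and $S$. Step 2 has gain $M(X,Y)$.

In Step 3, the state of a cell is $(\sigma,\boldsymbol x)$. Here $\sigma$ is the size of the store when the scan reaches the cell, capped at $k$, and $\boldsymbol x\in\{0,1\}^k$ is the content of the cell. Let $(\tau,\boldsymbol y)$ be the state for the second argument, and let primes denote values after the cell is scanned. The gain in this cell is
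$$\kappa=\min(\sigma',\tau')-\min(\sigma,\tau)+\langle\boldsymbol x',\boldsymbol y'\rangle-\langle\boldsymbol x,\boldsymbol y\rangle.$$
As $\min(\sigma,\tau)=\sum_{j\le k}\mathbb 1[\sigma\ge j]\,\mathbb 1[\tau\ge j]$, this is an inner product of vectors in $[-1,1]^{4k}$.

Consider the scan of a single position, with current capped sizes $\sigma,\tau$ and bits $x,y$. If both arguments transfer an element, or neither does, the gain is 0. If only the first does, the gain is $\mathbb 1[\tau>\sigma]-y$. This is nonnegative, because $y=1$ then forces $\tau=k>\sigma$. The remaining case is symmetric. Each of these $k$ gains has at most $2(k+1)$ distinct rows, so $\mathrm{rk}_+(\kappa)\le4k^2$.

We split the total gain of Steps 2 and 3 into three submatrices.

- *$|X|>k$.* The first argument transfers nothing in Step 3. Hence $\kappa=\langle\mathbf 1-\boldsymbol x,\boldsymbol y-\boldsymbol y'\rangle$, which costs at most $k$ per cell. Step 2 costs $O(P^2\log P)=O(m)$.
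- *$|X|\le k<|Y|$.* This case is symmetric.
- *$|X|,|Y|\le k$.* A cell outside $X$ has only $k+1$ possible states for the first argument. A cell in $X\setminus Y$ has only $k+1$ possible states for the second. These contributions cost $O(k)$ per cell. What remains is $M(X,Y)+H(I,I)$, which costs $O(kP^2)=O(m)$ by Lemma 3. ∎

We now combine blocks by expansion, a familiar device in routing networks (see, e.g., [11]). Since the cost per position in Lemma 4 does not depend on $k$, the blocks can grow from round to round.

*Lemma 5:* Let $n$ and $K\ge1$ be powers of two with $\lambda=\log(n/K)\ge1000$. The subsets of $[n]$ of size at most $K$ can be moved into $n/2$ positions at cost $O\big(n\log(2\log n/\lambda)\big)$.

*Proof:* We first describe one round. Let $k=2^{\lfloor\lambda/100\rfloor}$, $m=2^{30}k^{25}$ and $h=\lfloor K/k\rfloor$. Then $m^3\le n/K$.

There are two partitions of $[n]$ into blocks of size $m$ such that any $h$ blocks of the first and any $h$ blocks of the second share at most $4h$ positions. This is trivial for $h=0$. Otherwise, a uniformly random second partition fails with probability at most
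$$\binom{n/m}{h}^2\binom{hm}{4h}\Big(\frac{hm}{n}\Big)^{4h}\le\Big(\frac{ehm^3}{n}\Big)^{2h}\le\Big(\frac ek\Big)^{2h}<1.$$

Apply Lemma 4 to every block of the first partition, and then to every block of the second. An element stays only if its block held more than $k$ elements in both passes. Each pass has at most $h$ such blocks, so at most $4K/k$ elements stay. The round costs $O(n)$ and creates $2n/k\le4n\,2^{-\lambda/100}$ store positions.

Repeat this on the original $n$ positions, with $4K/k$ in place of $K$. Each round replaces $\lambda$ by
$$\lambda+\lfloor\lambda/100\rfloor-2\ \ge\ \max(\lambda+8,\ 1.005\lambda).$$
Once this exceeds $\log n$, no element is left. That takes $O(\log(2\log n/\lambda))$ rounds. The total number of store positions is at most $4n\,2^{-10}/(1-2^{-0.08})<n/2$. ∎

*Proof of Theorem 1:* Round $n$ and $K$ up to powers of two, and let $\lambda=\log(n/K)$. If $\lambda<1000$, we sort directly, at cost $O(n+K\log K)$.

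Otherwise $\log n/\lambda=O(1/\varepsilon)$. Apply Lemma 5 repeatedly until $O(K)$ positions remain, and then sort them. The composite move has gain $M_{n,K}$. Application number $i=0,1,\dots$ has $n/2^i$ positions and parameter $\lambda-i\ge\lambda/(i+1)$. The total cost is therefore
$$O\Big(\sum_{i\ge0}\frac n{2^i}\log\frac{2(i+1)\log n}{\lambda}+K\log(2K)\Big)=O\big(n\log(2/\varepsilon)+K\log K\big).\qquad∎$$

*Remark 1:* The experiments in [14] use $w_k=1/k^2$. For $\boldsymbol v\ge\boldsymbol 0$, setting the weights after rank $K$ to zero lowers the objective by at most $\theta_1(\boldsymbol v)/K$. For fixed $\varepsilon$, Theorem 1 thus models these weights with $O(n)$ inequalities and relative error $O(n^{-1+\varepsilon})$.

### B. The leading constant

*Theorem 2:* For $n\ge6$ and $2\le K\le n/2$,
$$2n-1\le\mathrm{lin}(n,K)\le2n+O(K^5\sqrt n\,\log^2n),$$
and L-MIP satisfies the upper bound. In particular, $\mathrm{lin}(n,K)=(2+o(1))n$ for $2\le K\le n^{1/11}$.

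*Proof:* 1) *Lower bound.* Take a linearization of size $N$ for a nonconstant $\boldsymbol w$, and add the constraints $\ell\le1$ and $\sum_iv_i=0$. The result projects onto the polar of the centered permutahedron of $\boldsymbol w$. Polarity transposes the slack matrix, so by [15] the permutahedron has an extended formulation with $N+1$ inequalities. Its dimension is $n-1$, so always $N\ge n-1$.

For $\boldsymbol w=(1,1,0,\dots,0)$, the permutahedron is the hypersimplex $\Delta_{n,2}$. Grande, Padrol and Sanyal [5] proved that its extended formulations need $2n$ inequalities when $n\ge6$.

2) *Upper bound.* We use the hashing identity with $k=K$, $P=\lceil\sqrt n\,\rceil$, $D=\lceil\log n\rceil$ and a power of two $p\in[4DK^2,8DK^2]$. Then $K\delta\le1/2$. Embed $[n]$ in the grid and take $\kappa=\hat\xi=\hat\zeta=1$, so that $H(I,I)=|X\cap Y|$.

Let $c_\gamma$ be the number of cells of $X$ in column $\gamma$, and $r_\rho$ the number of cells of $Y$ in row $\rho$. By (5), $0\le f_{\rho\gamma}\le\delta c_\gamma$ and $0\le g_{\rho\gamma}\le\delta r_\rho$. Put
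$$u_\rho=1-\sum_{\rho'\in\operatorname{row}X}a(\rho',\rho),\qquad u'_\gamma=1-\sum_{\gamma'\in\operatorname{col}Y}b(\gamma,\gamma').$$
The number $u_\rho$ is the probability that the hash value of $\rho$ differs from all hash values of $\operatorname{row}X$. Hence both $u_\rho$ and $1-u_\rho$ are combinations of the $p^2$ functions $\mathbb 1[\rho(s)=z]$, with nonnegative coefficients depending only on $X$. Also $u_\rho\ge1/2$ outside $\operatorname{row}X$. Likewise $u'_\gamma\ge0$, and $u'_\gamma\ge1/2$ outside $\operatorname{col}Y$.

Define
$$W=2\delta\sum_{\rho,\gamma}u_\rho c_\gamma g_{\rho\gamma},\qquad U=\sum_\gamma c_\gamma u'_\gamma,\qquad U'=\sum_\rho u_\rho r_\rho.$$
Since $f_{\rho\gamma}=0$ for $\rho\in\operatorname{row}X$, all factors in
$$W-Z=\sum_{\rho,\gamma}(2\delta u_\rho c_\gamma-f_{\rho\gamma})\,g_{\rho\gamma}$$
are nonnegative. Thus $\mathrm{rk}_+(W-Z)\le P^2$. By (4),
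$$\begin{aligned}|X\setminus Y|&=(W-Z)+H(a,b^\circ)+\big(|X|-H(I,b)-U\big)+(U-W),\\ |Y\setminus X|&=(W-Z)+H(a^\circ,b)+\big(|Y|-H(a,I)-U'\big)+(U'-W).\end{aligned}$$

We claim that every term other than $W-Z$ has nonnegative rank $O(Pp^2)$. For $H(a,b^\circ)$, this is (6). Next,
$$|X|-H(I,b)-U=\sum_\rho\ \sum_{\gamma:(\rho,\gamma)\in X}\ \sum_{\substack{\gamma'\in\operatorname{col}Y\\(\rho,\gamma')\notin Y}}b(\gamma,\gamma'),$$
and we expand $b$ as in (3). The two corresponding terms of the second line are symmetric. Finally,
$$\begin{aligned}U-W&=\sum_\gamma c_\gamma\Big(u'_\gamma-2\delta\sum_\rho g_{\rho\gamma}\Big)+2\delta\sum_\gamma c_\gamma\sum_\rho(1-u_\rho)g_{\rho\gamma},\\ U'-W&=(1-2\delta^2|X|)\sum_\rho u_\rho r_\rho+2\delta\sum_\gamma c_\gamma\sum_\rho u_\rho(\delta r_\rho-g_{\rho\gamma}).\end{aligned}$$
The sum $\sum_\rho g_{\rho\gamma}$ vanishes for $\gamma\in\operatorname{col}Y$ and is at most $1/2$ otherwise. So all factors here are nonnegative. Expanding $1-u_\rho$ and $u_\rho$ gives $p^2$ products for each $\gamma$, which proves the claim.

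Choosing between the two expressions as in Lemma 3, we obtain
$$\mathrm{rk}_+(M_{n,K})\le P^2+O(KPp^2)=n+O(K^5\sqrt n\log^2n).$$
Lemma 1 completes the proof. ∎

### C. Limit of the linear range

*Theorem 3:* There are constants $c,\varepsilon_0>0$ such that, if $K=n^{1-\varepsilon}\le n/2$ and $\varepsilon\le\varepsilon_0$, then
$$\mathrm{lin}(n,K)\ge c\,n\log\log(1/\varepsilon).$$

Together with Theorem 1, this gives a characterization.

*Corollary 1:* For a sequence $1\le K(n)\le n/2$, we have $\mathrm{lin}(n,K(n))=O(n)$ if and only if $K(n)\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$ and all large $n$.

The proof of Theorem 3 is a rectangle covering argument in the sense of [3], [15]. It needs some notation and one lemma.

Let $d=2\lfloor\frac14\log(1/\varepsilon)\rfloor$ and $G=\lfloor K/d\rfloor$. For $j\in[d]$, give weight $d+1-j$ to the ranks in $((j-1)G,jG]$. Give weight 0 to all later ranks. A linearization of size $N-1$ yields a polyhedron with $N$ inequalities that projects onto the cone $\{(\boldsymbol v,t):t\ge\mathrm{OWA}_{\boldsymbol w}(\boldsymbol v)\}$. Its recession cone $Q$ has the same projection. We must show $N=\Omega(n\log d)$, so we may assume $N\le nd$.

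For each $S\subseteq[n]$, fix a point $\boldsymbol y_S\in Q$ above $(\mathbf 1_S,\mathrm{OWA}_{\boldsymbol w}(\mathbf 1_S))$. Let $T(S)\subseteq[N]$ be the set of inequalities that are strict at $\boldsymbol y_S$. An ordering $\pi$ of $[n]$ assigns the weights to the elements, giving a vector $\boldsymbol w^\pi$. Call $S$ *tight* for $\pi$ if $\langle\boldsymbol w^\pi,\mathbf 1_S\rangle=\mathrm{OWA}_{\boldsymbol w}(\mathbf 1_S)$. Then
$$T(S)\subseteq\bigcup_{S'\text{ tight}}T(S')\quad\Longrightarrow\quad S\text{ is tight}.\tag{7}$$
Indeed, $\sum_{S'\text{ tight}}\boldsymbol y_{S'}-\eta\,\boldsymbol y_S$ then lies in $Q$ for small $\eta>0$, and $t-\langle\boldsymbol w^\pi,\boldsymbol v\rangle$ is nonnegative on $Q$.

Put $\Lambda=2N/G$, $\Gamma=32N/n$ and $\Theta=(n/K)^d$. Define
$$s_1=1,\qquad t_j=\Theta s_j,\qquad s_{j+1}=\Theta t_j^2.$$
Note that $n/K\ge2$ and $n\ge2^{1/\varepsilon}$. For small $\varepsilon_0$ we have $\Lambda\le4d^2n/K$ and $\Gamma\le32d$. Consequently,
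$$\Theta\ge1+\max(\Lambda,\Gamma),\qquad s_{d+1}\le\Theta^{3\cdot2^d}\le n^{3d\sqrt\varepsilon}\le G/2.$$

Next we construct sets $\emptyset=P_1\subseteq P_1^+\subseteq P_2\subseteq\dots\subseteq P_d^+$ with $|P_j|=(j-1)G$. Given $P_j$, write $\mathcal T_j(R)=\bigcup_{P_j\subseteq S\subseteq R}T(S)$. Choose $P_j^+\supseteq P_j$ to maximize $|\mathcal T_j(P_j^+)|-\Lambda|P_j^+\setminus P_j|$. Then $|P_j^+\setminus P_j|\le N/\Lambda=G/2$, so we can extend $P_j^+$ to a set $P_{j+1}$. Maximality also gives
$$|T(P_j\cup B)\setminus\mathcal T_j(P_j^+)|\le\Lambda|B|\qquad\forall B\subseteq[n].\tag{8}$$

Let $V=[n]\setminus P_d^+$, so $|V|\ge n/2$. A *$j$-witness* for $r\in[N]$ is a set $B\subseteq V$ with $|B|\le t_j$ and $r\in T(P_j\cup B)$. Give the elements of $V$ independent uniform arrival times in $[0,d]$, and let $X_q$ be the set that has arrived by time $q$.

We say that $r$ is *persistent* at $(q,j)\in[d]^2$ if every subset of $X_q$ of size at most $s_j$ extends to a $j$-witness for $r$ inside $X_q$. It is *$h$-final* at $(q,j)$ if it is persistent there, but at no point $(q+u,j+u)\in[d]^2$ with $u\ge h$.

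A *test* is a tuple $(i,q,j,h)$, where $q\in[d/2]$, $j\in[d]$, $i\in X_q$, and $h\in\{1,2,4,\dots\}$ is at most $d/2$. Its *candidates* are the indices $r$ that have a $j$-witness in $X_q$ but none in $X_{q+h}\setminus\{i\}$.

*Lemma 6:* If a test $(i,q,j,h)$ has at most $\Gamma$ candidates, then one of them is $h$-final at $(q,j)$.

*Proof:* Suppose that none is. For each candidate that is not persistent at $(q,j)$, choose a subset of $X_q$ of size at most $s_j$ that does not extend to one of its $j$-witnesses in $X_q$. Let $B$ be the union of these subsets and $\{i\}$, and put $S=P_j\cup B$.

Since $|B|\le t_j$, the set $B$ is a $j$-witness for every $r\in T(S)$. Thus every candidate in $T(S)$ is persistent at $(q,j)$. By our assumption, it is also persistent at some $(q+u,j+u)$ with $u\ge h$.

Every other $r\in T(S)$ has a $j$-witness in $X_{q+h}\setminus\{i\}$. Choose one for each such $r$ outside $\mathcal T_j(P_j^+)$, and let $F$ be their union. By (8), $|F|\le\Lambda t_j^2$. All non-candidates of $T(S)$ lie in $\mathcal T_j(P_j^+\cup F)$.

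Set $E_h=F\cup\{i\}$. For $u=h,h+1,\dots$, while $(q+u,j+u)\in[d]^2$, we maintain $E_u\subseteq X_{q+u}$ and $|E_u|\le s_{j+u}$. For each candidate persistent at this point, extend $E_u$ to a $(j+u)$-witness in $X_{q+u}$. Let $E_{u+1}$ be the union of $E_u$ and these witnesses. Its size is at most $(\Gamma+1)t_{j+u}\le s_{j+u+1}$.

Now every $r\in T(S)$ belongs to $T(S')$ for a set $S'$ in one of the inclusion intervals
$$[P_j,\ P_j^+\cup F],\qquad[P_{j+u}\cup E_u,\ P_{j+u}\cup E_{u+1}]\quad(u\ge h).$$
The endpoints of these intervals form a chain. Those with index $l\in\{j,j+h,j+h+1,\dots\}$ have sizes in $[(l-1)G,lG]$. Choose an ordering $\pi$ in which all endpoints are prefixes. Then all sets in the intervals are tight.

We may place $i$ last in $P_{j+h}\cup E_h$, or last overall if $j+h>d$. Its rank then exceeds $jG$. Since $i\in S$ and $|S|\le jG$, the set $S$ is not tight. This contradicts (7). ∎

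*Proof of Theorem 3:* Fix $(r,j)$. For $x\in[0,d]$, let $C(x)$ be the number of elements common to all $j$-witnesses for $r$ in $X_x$. Set $C(x)=0$ if there is no witness or if $x>d$. Once a witness exists, $C$ is non-increasing. Put $J_{rj}=\int_0^dC(x)\,dx$.

We use the Margulis–Russo formula [9], [12]. It says that if an increasing event has probability $\phi(z)$ for a random subset of density $z$, then the expected number of elements whose removal destroys the event is $z\phi'(z)$. Given $X_y$, the set $X_x$ with $x\le y$ is a random subset of $X_y$ of density $x/y$. Hence
$$\mathbb E\Big[\int_0^yC(x)\,dx\ \Big|\ X_y\Big]=y\int_0^1z\phi'(z)\,dz\le d.$$
Writing $J_{rj}^2=2\int_0^dC(y)\int_0^yC(x)\,dx\,dy$, we conclude that
$$\mathbb EJ_{rj}\le d,\qquad\mathbb EJ_{rj}^2\le2d^2.\tag{9}$$

Let $q_0$ be the first integer time at which a witness exists. Pairs $(r,j)$ with no such time contribute nothing below. For given $q$ and $h$, the index $r$ is a candidate for at most $C(q+h)$ elements $i$, and for none if $q<q_0$. By monotonicity,
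$$\sum_{u\ge1}C(q_0+u)\le J_{rj}.\tag{10}$$

Let $\Phi$ be the number of pairs consisting of a test $(i,q,j,h)$ and a candidate that is $h$-final at $(q,j)$. We estimate $\mathbb E\Phi$ in two ways.

1) *Lower estimate.* There are $L=\lfloor\log d\rfloor$ values of $h$. The expected number of tests is at least $(n/2)(d/8)dL=nd^2L/16$. By (9) and (10), the expected total number of their candidates is at most $Nd^2L$. So on average at most $Nd^2L/\Gamma=nd^2L/32$ tests have more than $\Gamma$ candidates. Lemma 6 gives $\mathbb E\Phi\ge nd^2L/32$.

2) *Upper estimate.* Fix $r$ and the arrival times. On each diagonal $\{q-j=\text{const}\}$ of $[d]^2$, mark the last point at which $r$ is persistent, if there is one. There are fewer than $2d$ marks. Put
$$\nu_j=\max_{l\ge1}\ \frac1l\,\big|\{\text{marks with second coordinate in }[j,j+l)\}\big|,$$
where $l$ ranges over the integers. For given $j$, the index $r$ is $h$-final at no more than $h\nu_j$ points $(q,j)$, since each such point has its own mark in $[j,j+h)$.

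By monotonicity, the contribution of $(r,j)$ to $\Phi$ is at most
$$\sum_h\ \sum_{h\le u<h(1+\nu_j)}C(q_0+u)\ \le\ J_{rj}\big(1+\log(1+\nu_j)\big).$$
Here we used (10) and the fact that each $u$ occurs for at most $1+\log(1+\nu_j)$ powers of two $h$.

We finish with the Hardy–Littlewood covering argument. For $x>0$, cover the indices with $\nu_j\ge x$ greedily from the left by their maximizing intervals. These intervals are disjoint, so there are at most $2d/x$ such indices. Hence the $l$-th largest $\nu_j$ is at most $2d/l$, and
$$\sum_j\big(1+\log(1+\nu_j)\big)^2\le\sum_{l\le d}\big(1+\log(1+2d/l)\big)^2=O(d).$$
By the Cauchy–Schwarz inequality and (9), each $r$ contributes $O(d^2)$ in expectation. Thus $\mathbb E\Phi=O(Nd^2)$.

The two estimates give $N=\Omega(n\log d)=\Omega(n\log\log(1/\varepsilon))$. ∎

## IV. Conclusion

For non-increasing weights that are constant after rank $K\le n/2$, the common relaxation of O-MIP and C-MIP is attainable with $O(n)$ inequalities in the worst case exactly when $K\le n^{1-\Omega(1)}$. For $2\le K\le n^{1/11}$, the optimal leading constant is 2.

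Two questions remain. As $\varepsilon\to0$, our bounds leave a gap between the factors $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. In addition, our results concern the numbers of inequalities and variables only. The constants are large and the equations may be dense, so we make no claim about solver performance. It would be useful to find a sparse version of L-MIP with moderate constants.
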